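# STAIRMIX: THE COST OF DIFFERENTIALLY PRIVATE SELECTION VIA BLACK-BOX APPROXIMATE SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Private prompt perturbation selects one of $n$ tokens with the exponential mechanism, which scans the whole vocabulary. Without privacy, one call to a prebuilt approximate search index replaces this scan. We determine how many calls privacy requires when the index and the utility function are black boxes. Suppose that the utility has sensitivity 1, and that an index built on any set of tokens always returns one whose utility is within $\alpha$ of the best. Let $\varepsilon\ge 1/n$ and $\alpha\ge C\ln n/\min\{\varepsilon,1\}$, for an absolute constant $C$. For every integer $k\ge1$, the optimal expected number of calls for $\varepsilon$-differentially private selection with error below $k\alpha$, with probability $2/3$, is

$$\max\Big\{1,\ \big(n\,e^{-\lfloor k/2\rfloor\varepsilon}\big)^{1/k}\Big\}$$

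up to factors polylogarithmic in $n$. The lower bound covers every black-box mechanism, whatever its output distribution, and extends to approximate privacy. The upper bound is attained by StairMix, which satisfies pure privacy and takes $k$ and $\varepsilon$ online. It indexes one fixed family of sets of near-linear total size.

## 1 INTRODUCTION

Text sent to a language model often contains information that its author wants to protect. One remedy is to replace each token with a similar one, chosen under differential privacy (DP) (Yue et al., 2021; Chen et al., 2023; Wu et al., 2025). The choice is usually made by the exponential mechanism (McSherry & Talwar, 2007), at the price of scoring all $n$ tokens of the vocabulary.

PrivBlender (Anonymous, 2026) moves this work offline. It presamples outputs at two budgets and mixes them when the target budget arrives. This requires the inputs to be known in advance or few enough to list, which fails for an unseen contextual embedding or a private database.

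For such inputs, the natural thing to prepare offline is an approximate search index on the public vocabulary. The difficulty is that the index is free to choose among its many acceptable answers, and its choice can reveal the input. The closest prior result is Fast-MWEM (Haris et al., 2026). If the index has error $\alpha$, in units of the sensitivity, their sampler either weakens privacy from $\varepsilon$ to $(1+\alpha)\varepsilon$ or examines about $e^{\varepsilon\alpha/2}\sqrt n$ candidates. The second option is no better than a full scan once $\alpha\ge\ln n/\varepsilon$. Other output distributions might do much better, so we ask what the best mechanism of any kind can achieve.

We make the following contributions.

1. **A lower bound for all black-box mechanisms.** Error below $k\alpha$ requires $\Omega((ne^{-\lfloor k/2\rfloor\varepsilon})^{1/k})$ calls. The mechanism may index arbitrary sets and call the index on arbitrary modified inputs.
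2. **A matching offline–online mechanism.** For $\varepsilon\ge1/n$, StairMix meets this bound up to polylogarithmic factors once $\alpha\ge C\ln n/\min\{\varepsilon,1\}$. At large budgets it mixes a fast output, which need not be private, with a data-dependent distribution that conceals the choices of the index.
3. **Sublinear-time perturbation of arbitrary embeddings.** In any metric space, an always-correct approximate nearest neighbor structure with query exponent $\rho<1$ yields one that is private for nearby queries and has exponent $(1+\rho)/2$. The approximation factor is almost unchanged, and the added error does not depend on the dimension.

The upper bounds are informative when the range of the utility is much larger than its sensitivity. This occurs for databases, and for embeddings that count as neighbors only when close. It does not occur for the all-pairs neighbor relation used by PrivBlender. Our results are theoretical, and we have not optimized the logarithmic factors.

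Section 2 gives the model and discusses earlier work. Section 3 states the main theorem, and Section 4 describes StairMix and its application. The proofs are in the appendices.

## 2 PRELIMINARIES

Let $\mathcal V$ be a public vocabulary of $n\ge4$ tokens. Let $\mathcal X$ be a space of inputs with a symmetric neighbor relation $\sim$. A utility function $u:\mathcal X\times\mathcal V\to\mathbb R$ has *sensitivity 1* if $|u(x,y)-u(x',y)|\le1$ whenever $x\sim x'$. We assume this throughout. The *error* of an output $y$ is $u^*-u(x,y)$, where $u^*=\max_{y'}u(x,y')$. The notation $\tilde O$ hides factors $(\log n)^{O(1)}$.

### 2.1 Differential Privacy

**Definition 1** (Dwork & Roth, 2014)**.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(x)\in E]\le e^\varepsilon\Pr[\mathcal M(x')\in E]+\delta$$
for all $x\sim x'$ and all sets $E$ of outputs. It is $\varepsilon$-DP if $\delta=0$.

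Privacy here concerns the released token. Running times and calls to the index are not released.

### 2.2 Exponential Mechanism

Given $m$ candidates, the exponential mechanism outputs $y$ with probability proportional to $e^{\varepsilon u(x,y)/2}$. It is $\varepsilon$-DP. With probability at least $1-\gamma$, its utility is within $(2/\varepsilon)\ln(m/\gamma)$ of the best candidate's (McSherry & Talwar, 2007).

### 2.3 Private Selection with a Search Index

**Definition 2.** An *$\alpha$-index* is a function $I$ that maps every input $x$ and nonempty set $S\subseteq\mathcal V$ to a token $I(x,S)\in S$ with
$$u(x,I(x,S))\ge\max_{y\in S}u(x,y)-\alpha .$$

A randomized data structure that never answers incorrectly is an index once its coins are fixed.

**Definition 3.** A *black-box mechanism* accesses $u$ and $I$ only through *calls*, each of which returns one value $u(z,y)$ or $I(z,S)$. Its guarantees must hold for every input space, every $u$ and every $\alpha$-index $I$. Before it sees the input, it may make a number of offline calls bounded by any function of its numerical parameters, independently of the input space. Its *cost* is the worst-case expected number of online calls. Writing the output counts as one call.

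Earlier work on search indexes has mainly aimed at a prescribed distribution or sum. Mussmann et al. (2017) sample a softmax from its top $\sqrt n$ entries, and Fast-MWEM builds on their method. Har-Peled & Mahabadi (2019) sample near neighbors uniformly, and Zharkov et al. (2026) estimate attention through black-box search. Our output distribution is unrestricted, which changes both the upper and the lower bound problem.

Within DP, Neel et al. (2019) use optimization oracles, and Blocki et al. (2023) privatize numerical approximation algorithms of tunable accuracy. Linder et al. (2025) and Afzali et al. (2026) privately evaluate black-box functions, and Asi et al. (2026) study selection through federated interfaces. For Euclidean embeddings, one can also add noise before searching (Feyisetan et al., 2020). That noise grows with the dimension. A random projection reduces it, at the price of a failure probability over the projection (Feyisetan & Kasiviswanathan, 2021).

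## 3 THE COST OF MAKING A SEARCH INDEX PRIVATE

**Theorem 1** (Main Theorem)**.** *Let $\alpha,\varepsilon>0$, let $k\ge1$ be an integer, and put*
$$Q^*=\max\Big\{1,\ \big(n\,e^{-\lfloor k/2\rfloor\varepsilon}\big)^{1/k}\Big\}.$$

*(a) Let $\varepsilon\ge1/n$ and $\gamma\in[1/n,1/4]$. There is an $\varepsilon$-DP black-box mechanism of cost $Q^*\cdot(\gamma^{-1}\log n)^{O(1)}$ whose error is at most*
$$(k-1+\gamma)\,\alpha+O\!\left(\frac{\log n}{\gamma^2\min\{\varepsilon,1\}}\right)$$
*with probability at least $1-\gamma$. It calls the index only at the true input, on sets from a family that depends only on $\mathcal V$ and has total size $O(n\log^4n)$.*

*(b) Every $(\varepsilon,1/10)$-DP black-box mechanism whose error is below $k\alpha$ with probability at least $2/3$ has cost at least $Q^*/1200$.*

All hidden constants are absolute. Suppose that $\varepsilon\ge1/n$ and $\alpha\ge C\ln n/\min\{\varepsilon,1\}$. Then part (a) with $\gamma=1/4$ has error below $k\alpha$, so the two parts match up to polylogarithmic factors:

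| Error below | $\alpha$ | $2\alpha$ | $3\alpha$ | $4\alpha$ | $5\alpha$ |
|---|---|---|---|---|---|
| Calls (or 1, if larger) | $n$ | $(ne^{-\varepsilon})^{1/2}$ | $(ne^{-\varepsilon})^{1/3}$ | $(ne^{-2\varepsilon})^{1/4}$ | $(ne^{-2\varepsilon})^{1/5}$ |

At constant $\varepsilon$, approaching the accuracy of a single non-private call therefore costs about $\sqrt n$ calls.

The floor in the exponent has a simple source. Arrange the tokens in utility levels $0,1,\dots,k$, spaced $\alpha$ apart. On one input, the index may merge the levels in the pairs $(0,1),(2,3),\dots$. On a neighboring input it may merge $(1,2),(3,4),\dots$. With few calls, the mechanism cannot find good even levels in the first case, so it must output odd ones. Privacy then forces it to find odd levels in the second case too, but only with probability about $e^{-\varepsilon}$. The budget thus helps at every second level.

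## 4 STAIRMIX FOR PRIVATE SELECTION

### 4.1 Two Samplers

We assume that $n$ exceeds a suitable absolute constant, since otherwise the exponential mechanism proves Theorem 1(a). Fix an input $x$ and a nondecreasing function $\varphi:\mathbb R\to(0,\infty)$. Write
$$w(y)=\varphi(u(x,y)),\qquad w^+(y)=\varphi(u(x,y)+\alpha),\qquad w^{++}(y)=\varphi(u(x,y)+2\alpha).$$
Let $W,W^+,W^{++}$ be their sums over $\mathcal V$. Both samplers below use the family of sets constructed in Appendix A.1.

**Lemma 1.** *With $\tilde O(W^+/W)$ expected calls, one can draw a token so that each $y$ has probability within a factor $\exp(\pm n^{-16})$ of $w(y)/W$.*

This lemma combines familiar ideas: estimating sums by hashing and optimization (Ermon et al., 2013), and sampling from approximate counts (Jerrum et al., 1986). The next lemma is the one that trades privacy budget for calls.

**Lemma 2** (Mixing)**.** *Let $Q,B\ge1$ with $QB\le n^3$, and suppose that for all $t$,*
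$$Q\varphi(t)\le\varphi(t+\alpha),\qquad\varphi(t+2\alpha)\le Q^2B\,\varphi(t).\tag{1}$$
*Put $b(y)=Qw(y)/W^+$. With $\tilde O(Q)$ expected calls, one can draw a token $Y$ such that*
$$b(y)/\Lambda\le\Pr[Y=y]\le\Lambda B\,b(y)\quad\text{for all }y.$$
*Here $\Lambda=(\log n)^{O(1)}$ is at least 2 and depends only on $n$.*

The law of $Y$ depends on the index, but the two bounds do not. As in PrivBlender, privacy will follow from upper and lower bounds on a mixture. The lower bound acts as a privacy blanket (Balle et al., 2019), although here it varies with the input.

### 4.2 The Mechanism

Set
$$T=\lceil2/\gamma\rceil,\qquad n'=4\Lambda n/\gamma,\qquad B_0=\frac{\gamma e^{\varepsilon-1}}{4T\Lambda^2}.$$
Let $B=1$ if $k=1$ or $B_0<1$. Otherwise let $B=\min\{B_0,(n')^{1/\lfloor k/2\rfloor}\}$. Define $Q\ge1$ by
$$Q^kB^{\lfloor k/2\rfloor}=n'.\tag{2}$$
If $\alpha$ is smaller than $\alpha_0=144T^2\ln n/(k\min\{\varepsilon,1\})$, replace it by $\alpha_0$. The index remains valid.

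Define a continuous staircase $\varphi_0$ with $\varphi_0(0)=1$. For each integer $j$, its logarithm rises linearly on the *ramp* $[j\alpha,\,j\alpha+\alpha/T]$. The rise is $\ln(QB)$ for even $j$ and $\ln Q$ for odd $j$. Between ramps it is constant. Staircase densities were used for additive noise by Geng & Viswanath (2016). Our steps are spaced by the error of the index.

For $0\le i<2T$, let $\varphi_i(t)=\varphi_0(t-i\alpha/T)$. StairMix draws an independent candidate $Y_i$ for each $\varphi_i$ and releases one of them.

- **Small budget ($B_0<1$).** Draw the candidates by Lemma 1. Choose among them with the exponential mechanism at budget $\varepsilon/2$.
- **Large budget ($B_0\ge1$).** Draw the candidates by Lemma 2. With probability $\gamma/2$, release a uniformly chosen candidate. Otherwise release the one of highest utility.

### 4.3 Application to Prompt Perturbation

Let inputs and tokens lie in a metric space with distance $d$. Call two inputs neighbors if they are at distance at most 1. We count real arithmetic at unit cost.

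**Corollary 1.** *Fix $c>1$, $\rho\in(0,1)$ and $\gamma\in(0,1/4]$, and let $n\ge1/\gamma$ and $1/n\le\varepsilon\le1$. Suppose that a distance takes time at most $\tau$ to compute, where $\tau\ge1$. Suppose also that every $S\subseteq\mathcal V$ has a data structure that, on every query $x$, always returns a token within distance $c\,d(x,S)+1$, in expected time at most $\tau|S|^\rho$. Then there is an $\varepsilon$-DP mechanism with expected time $\tilde O(\tau n^{(1+\rho)/2})$ whose output $Y$ satisfies*
$$d(x,Y)\le c^{1+2\gamma}\,d(x,\mathcal V)+O_{c,\gamma}(\log n/\varepsilon)$$
*with probability at least $1-\gamma$. It builds the structure on sets of total size $O(n\log^4n)$.*

For example, Wei (2019) gives Euclidean $(r,cr)$-near neighbor structures with no false negatives and query exponent $1/(2c^2-1)+o(1)$. For embeddings in a ball of radius $n^{O(1)}$, building them at geometrically spaced radii meets the hypothesis for every $\rho>1/(2c^2-1)$. The private exponent is then arbitrarily close to $c^2/(2c^2-1)<1$.

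## 5 CONCLUSION

For $\varepsilon\ge1/n$ and $\alpha\ge C\ln n/\min\{\varepsilon,1\}$, we have determined the trade-off among privacy, error and black-box calls, up to polylogarithmic factors. Staircase weights and mixing attain it from one near-linear offline structure. Two questions remain. One is how far the geometry of a particular utility function can improve on the black-box bound. The other is what can be guaranteed for heuristic indexes that sometimes violate Definition 2.

## A PROOFS AND ANALYSES

### A.1 The Offline Structure

Let $P$ be the power of two in $[n^4,2n^4)$, and put
$$h=\lceil\log_2n\rceil,\quad\eta=\frac1{28h},\quad H=1+\log_2P,\quad D=\Big\lceil\frac{12\ln n}{\eta}\Big\rceil,\quad N=\Big\lceil\frac{12\ln n}{\eta^4}\Big\rceil,\quad\zeta=n^{-20}.$$

As in consistent hashing (Karger et al., 1997), we place the tokens on circles, using maps $\pi_1,\dots,\pi_D:\mathcal V\to\mathbb Z_P$. A *probe* is a uniformly random pair $(i,\xi)\in[D]\times\mathbb Z_P$. It gives a residue $z$ the rank $(1+((z-\xi)\bmod P))/P$. The rank $r(y)$ of a token is that of $\pi_i(y)$. Thus $1/P\le r(y)\le1$ and $\Pr[r(y)\le a]\le a$ for all $a\ge0$.

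**Lemma 3.** *With probability $1-O(1/n)$, independent uniformly random maps $\pi_i$ are injective and have the following property. For every $a\in[0,\infty)^{\mathcal V}$ with $t=\sum_ya_y\le\eta$,*
$$t-5\eta^2\le\Pr_{\rm probe}[\exists y:\ r(y)\le a_y]\le t.$$

*Proof.* Injectivity fails with probability at most $Dn^2/P=O(1/n)$. The upper inequality is a union bound.

A *configuration* is a list of $\ell$ distinct tokens with integer lengths $m_1\ge\dots\ge m_\ell\ge1$ whose sum is at most $\eta P$. There are at most $(nP)^\ell$ configurations of size $\ell$. On circle $i$, give the $j$th token the arc of $m_j$ residues ending at its position. Call an arc *blocked* if it meets an earlier arc on the same circle.

Given the earlier positions, the $j$th arc is blocked with probability at most $\sum_{j'<j}(m_{j'}+m_j)/P\le2\eta$. The number of blocked arcs is therefore stochastically dominated by $\mathrm{Bin}(\ell D,2\eta)$. By the Chernoff bound, it exceeds $4\eta\ell D$ with probability at most $e^{-2\eta\ell D/3}\le n^{-8\ell}$. A union bound shows that, with probability $1-O(n^{-3})$, this happens for no configuration of any size.

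Every prefix of a configuration is a configuration, and the lengths are nonincreasing. Summation by parts therefore bounds the total length of the blocked arcs by $4\eta D\sum_jm_j$. The other arcs are disjoint on each circle.

Given $a$, use the nonzero lengths $\lfloor Pa_y\rfloor$. The event $r(y)\le a_y$ says that $\xi$ lies in the arc of $y$ on circle $i$. The union of these events has probability at least $(1-4\eta)(t-n/P)\ge t-5\eta^2$. ∎

Fix maps with this property, which may be public. Fix also a binary tree of height at most $h$ whose leaves are the tokens, and identify each node with its set of leaves. A *block* is a nonempty set $S\cap\pi_i^{-1}(J)$, labelled by a node $S$, a circle $i$ and a dyadic interval $J\subseteq\mathbb Z_P$. We index all blocks. Their total size is at most $n(h+1)DH=O(n\log^4n)$.

### A.2 Searching with a Probe

Following priority sampling (Duffield et al., 2007), a probe gives token $y$ the *key* $w(y)/r(y)$. We look for large keys by branch and bound, in the manner of Maddison et al. (2014).

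For a node $S$ and a probe $(i,\xi)$, the blocks form a tree with $H$ levels. Its leaves have $|J|=1$ and contain one token each. To *open* a block $G$, obtain its *witness* $y_G=I(x,G)$ and evaluate the utility of $y_G$. The *bound* of a leaf is its key. The bound of any other block is $w^+(y_G)$ divided by the least rank of a residue in $J$. By Definition 2, no key in a block exceeds its bound. To *expand* a block is to open its children.

Call a block *near* if $J$ contains $\xi$ or is the next interval of that length around the circle. Call it *far* otherwise. Each level has at most two near blocks. The ranks in a far interval are consecutive and at least $|J|/P$, so they differ by a factor of at most two. Hence
$$G\text{ is far with bound at least }\theta\quad\Longrightarrow\quad r(y_G)\le2w^+(y_G)/\theta.\tag{3}$$

Write $W(S)$ and $W^+(S)$ for the sums over $S$. Blocks on one level are disjoint, so for any fixed $\theta>0$,
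$$\mathbb E[\text{number of blocks with bound at least }\theta]\le2H\big(1+W^+(S)/\theta\big).\tag{4}$$
By expanding only such blocks, we can decide whether $S$ contains a key of at least $\theta$ with $O(H(1+W^+(S)/\theta))$ expected calls.

*Best-first search* draws $N$ independent probes and opens the root block of $\mathcal V$ for each. It repeatedly *takes* the opened, unexpanded block of largest bound. It stops if that block is a leaf and expands it otherwise.

Let $M$ be the largest key over all tokens and all $N$ probes. For each probe, the opened, unexpanded blocks partition $\mathcal V$. So every block taken has bound at least $M$, and the final leaf has key $M$. Moreover,
$$M\ge W/n\ \text{ always},\qquad\Pr[M<2W]\le\zeta,\qquad\Pr[M\ge tW]\le N/t.\tag{5}$$
The first statement holds because ranks are at most 1, and the third is a union bound. For the second, apply Lemma 3 with $a_y=\eta w(y)/W$. Each probe then has a key of at least $W/\eta$ with probability at least $\eta/2$, and $(1-\eta/2)^N\le\zeta$.

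### A.3 A Single Trial

**Lemma 4.** *For each $U>0$ there is a procedure $\mathrm{Trial}(U)$ that returns a token or fails. It makes $\tilde O(1+W^+/U)$ expected calls, and never more than $n^2$. It returns each $y$ with probability at most $w(y)/U$. If $U\ge2W$, this probability is at least $(1-\zeta)w(y)/U$.*

*Proof.* Walk down the binary tree, starting with the *allowance* $U_{\mathcal V}=U$. At a node $S$ with children $S_0,S_1$, draw $N$ fresh probes. Let $f_j$ be the fraction of them for which $S_j$ has a key of at least $U_S/\eta$. Set
$$s_j=f_j/\eta+6\eta,\qquad U_{S_j}=U_S\,\frac{s_j}{s_0+s_1},$$
and move to $S_j$ with probability $U_{S_j}/U_S$. At a leaf $y$, return $y$ with probability $\min\{1,w(y)/U_{\{y\}}\}$, and fail otherwise.

For the analysis, draw the allowances of all nodes in advance. Given these, the walk visits $S$ with probability $U_S/U$. It therefore returns $y$ with probability $\mathbb E[\min\{U_{\{y\}},w(y)\}]/U\le w(y)/U$.

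Suppose that $W(S)\le U_S$, and put $t_j=W(S_j)/U_S$. Lemma 3 gives $\mathbb Ef_j\in[\eta t_j-5\eta^2,\eta t_j]$. By Hoeffding's inequality, $|f_j-\mathbb Ef_j|\le\eta^2$ except with probability $2n^{-24}$. When this holds for both children, $t_j\le s_j\le t_j+7\eta$, and
$$\frac{W(S_j)}{U_{S_j}}=\frac{t_j}{s_j}(s_0+s_1)\le\frac{W(S)}{U_S}+14\eta.$$
If $U\ge2W$, the ratio starts at no more than $1/2$. Since $14\eta h=1/2$, it stays at most 1 along the whole path to $y$, except with probability $4hn^{-24}\le\zeta$. This proves the lower bound.

Given $U_S$, the probes at $S$ are independent of whether the walk reaches $S$. By (4), the expected number of calls made at $S$ is
$$O\Big(NH\,\frac{\mathbb EU_S+W^+(S)}{U}\Big).$$
At each depth the allowances sum to at most $U$, so the total is $O(hNH(1+W^+/U))$. The worst case is $O(hNHn)\le n^2$. ∎

### A.4 Proof of Lemma 1

In each round, compute $M$ by best-first search and run $\mathrm{Trial}(M)$. Repeat independently until a token is returned.

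Let $\kappa=\mathbb E[1/M]$. By (5), $\kappa\ge1/(4NW)$. The event $M<2W$ contributes at most $\zeta n/W\le4Nn\zeta\kappa$ to $\kappa$. By Lemma 4, a round returns $y$ with probability between $(1-n^{-17})\kappa w(y)$ and $\kappa w(y)$. Normalizing gives the stated distribution. The expected number of rounds is at most $8N$.

When $M\ge2W$, the search takes only blocks with bound at least $2W$. By (4) and Lemma 4, this case contributes $\tilde O(W^+/W)$ to the expected calls of a round. The other case has probability at most $\zeta$ and uses at most $2n^2$ calls. Wald's identity completes the proof. ∎

### A.5 Guarding a Procedure of Unknown Cost

Lemma 2 will run trials without knowing their expected cost. A fixed cutoff could remove all the probability of some token, which would destroy pure privacy. We use a random cutoff instead.

**Lemma 5.** *Let a randomized procedure make $Z\le n^2$ calls, and let $R\ge1$ be an integer. There is a guarded version that either returns the outcome of one run of the procedure or aborts. It makes $O(R\log n)$ expected calls. If $\mathbb EZ\le R$, every outcome keeps at least half of its probability.*

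*Proof.* In stage $m=1,2,\dots$, advance the main run by $2R$ calls, and return its outcome if it has finished. Otherwise run an independent copy, and let $Z_m$ be its number of calls. Abort as soon as $Z_1+\dots+Z_m$ would exceed $2Rm$.

The first $m$ stages use at most $4Rm$ calls. Stage $m+1$ begins only if $Z>2Rm$ and $Z_1,\dots,Z_m\le2Rm$. With $p=\Pr[Z>2Rm]$, this has probability $p(1-p)^m\le1/m$. Summing over $m\le n^2$ bounds the expected calls.

The averages $(Z_1+\dots+Z_m)/m$ form a nonnegative reverse martingale. If $\mathbb EZ\le R$, Doob's maximal inequality shows that they never exceed $2R$ with probability at least $1/2$. This event is independent of the main run and rules out an abort. ∎

### A.6 Proof of Lemma 2

Condition (1) implies
$$Qw\le w^+\le QBw,\qquad w^{++}\le QBw^+,\qquad w^{++}\le Q^2Bw.$$

**The fast token.** Run best-first search for the function $\varphi(\cdot+\alpha)$, so that keys use $w^+$ and (3) holds with $w^{++}$. Stop when either of the following occurs.

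1. A leaf is taken. Let $Y_0$ be its token.
2. A total of $\lceil Q\rceil$ far non-leaf blocks have been taken. Let $Y_0$ be the witness of a uniformly chosen one.

There are at most $2HN$ near blocks, so the search makes $O(HN+Q)$ calls. Let $K$ be the least bound of any block taken. It is at least the largest key. By (5), $K\ge W^+/n$ always, and $K\ge W^+$ except with probability $\zeta$.

Fix $\theta>0$. In the first case, the event $\{Y_0=y,\ K\ge\theta\}$ requires a probe with $r(y)\le w^+(y)/\theta$. In the second case, if $K\ge\theta$, every probe in which $y$ witnesses one of the far blocks taken has $r(y)\le2w^{++}(y)/\theta$, by (3). Each such probe supplies at most $H$ of these blocks. Therefore
$$\Pr[Y_0=y,\ K\ge\theta]\le\frac{Nw^+(y)}{\theta}+\frac{2HN\,w^{++}(y)}{Q\theta}.\tag{6}$$

At $\theta=W^+$, the right side is at most $3HNB\,b(y)$. Since ranks are at least $1/P$, any possible value $y$ of $Y_0$ satisfies $2Pw^{++}(y)\ge K\ge W^+/n$. For such $y$, we have $B\,b(y)\ge w^{++}(y)/(QW^+)\ge1/(2PnQ)\ge\zeta$. The event $K<W^+$ is thus absorbed, and for every $y$,
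$$\Pr[Y_0=y]\le4HNB\,b(y).\tag{7}$$

Next sum (6) over $y$ at $\theta=6HNBW^+$, using $W^{++}\le QBW^+$. This gives
$$\Pr[K\le6HNBW^+]\ge1/2.\tag{8}$$

**The blanket.** Choose $j$ uniformly from $\{0,\dots,H\}$, and set $U=2^jK/(QB)$. Let $R=\tilde O(Q)$ be the bound that Lemma 4 gives on the expected calls when $W^+/U\le Q$. Run $\mathrm{Trial}(U)$ under the guard of Lemma 5 with this $R$. Let $Y$ be its token if it returns one, and let $Y=Y_0$ otherwise. The total expected number of calls is $\tilde O(Q)$.

The trial returns $y$ with probability at most
$$w(y)\,\mathbb E[QB/K]\le(1+\zeta n)\,B\,b(y).$$
Together with (7), this gives $\Pr[Y=y]\le(4HN+2)B\,b(y)$.

For the lower bound, condition on any value of $K$ in the event (8). The smallest choice of $U$ is at most $6HNW^+/Q$. The largest is at least $2W^+/Q$, because $2^H\ge2nB$ and $K\ge W^+/n$. Consecutive choices differ by a factor of two, so some $j$ gives
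$$2W^+/Q\le U\le6HNW^+/Q.$$
For this $j$, we have $U\ge2W$, and the trial makes at most $R$ expected calls. By Lemmas 4 and 5, the guarded trial returns $y$ with probability at least $w(y)/(4U)\ge b(y)/(24HN)$. Including the probabilities of (8) and of choosing this $j$ proves the lemma with $\Lambda=48HN(H+1)$. ∎

## B PROOF OF THEOREM 1

### B.1 The Upper Bound

Replacing $\alpha$ by $\max\{\alpha,\alpha_0\}$ increases $(k-1+\gamma)\alpha$ by at most $k\alpha_0$, which fits in the additive error term. So we assume $\alpha\ge\alpha_0$.

**The weights.** The derivative of $\ln\varphi_i$ is a sum of two nonnegative periodic functions. One has period $\alpha$ and integral $\ln Q$ over a period. The other has period $2\alpha$ and integral $\ln B$. Hence (1) holds. By (2), $QB\le n'\le n^3$.

Let $b_i$ be the function $b$ of Lemma 2 for $\varphi_i$. When $B=1$, we have $W^+=QW$ and $b_i=w/W$.

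For $k\ge2$ we have $\lfloor k/2\rfloor\ge k/3$, and for $k=1$ we have $B=1$. In both cases (2) gives $\ln(QB)\le9\ln n/k$. So $\ln\varphi_i$ is Lipschitz with constant
$$\lambda=\frac{T\ln(QB)}{\alpha}\le\frac{\min\{\varepsilon,1\}}{16T}.$$
Between neighboring inputs, each $b_i(y)$ therefore changes by a factor of at most $e^{2\lambda}$.

**Privacy at a small budget.** By Lemma 1, each candidate is $(2\lambda+2n^{-16})$-DP. By composition, the $2T$ candidates together have privacy parameter at most $4T\lambda+4Tn^{-16}\le\varepsilon/2$. Here we used $T\le3n$ and $\varepsilon\ge1/n$. The final selection adds $\varepsilon/2$.

**Privacy at a large budget.** The output is always one of the candidates. Each candidate is released with probability at least $\gamma/(4T)$, whatever the candidates are. Lemma 2 gives
$$\frac{\gamma}{4T\Lambda}\sum_ib_i(y)\le\Pr[\mathcal M(x)=y]\le\Lambda B\sum_ib_i(y).$$
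The ratio between neighboring inputs is at most $e^{2\lambda}\cdot4T\Lambda^2B/\gamma$. This is at most $e^\varepsilon$, because $B\le B_0$ and $2\lambda\le1$.

**Accuracy.** Call $y$ *bad* if $u(x,y)<u^*-(k-1+\gamma)\alpha$. For some $i$, an even ramp of $\varphi_i$ ends in the interval $(u^*+\alpha-\alpha/T,\ u^*+\alpha]$. Since $2/T\le\gamma$, that ramp and the $k$ ramps before it lie in
$$[\,u^*-(k-1+\gamma)\alpha,\ u^*+\alpha\,].$$
Exactly $\lfloor k/2\rfloor+1$ of these ramps are even. For this $i$ and every bad $y$,
$$W^+\ge\varphi_i(u^*+\alpha)\ge Q^{k+1}B^{\lfloor k/2\rfloor+1}w(y)=QB\,n'\,w(y).$$
Thus $B\,b_i(y)\le1/n'$. Under either sampler, $Y_i$ is bad with probability at most $\Lambda n/n'=\gamma/4$.

Except with probability $\gamma/2$, the final selection returns the best candidate at a large budget, and loses at most $(4/\varepsilon)\ln(4T/\gamma)=O(\log n/\varepsilon)$ at a small budget. This proves the error bound.

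**Cost.** The mechanism makes $\tilde O(TQ)$ expected calls. In every case of the definition of $B$,
$$Q\le\max\Big\{1,\big(n'/B_0^{\lfloor k/2\rfloor}\big)^{1/k}\Big\}\le Q^*\cdot\frac{n'}{n}\cdot\frac{e^\varepsilon}{B_0}=Q^*\cdot(\gamma^{-1}\log n)^{O(1)}.\qquad∎$$

### B.2 The Lower Bound

Let the mechanism have cost $q_0\ge1$ and make at most $F$ offline calls. Put
$$q=100(q_0+1),\qquad n_j=q^je^{\lfloor j/2\rfloor\varepsilon}\quad(0\le j\le k).$$
The ratio $n_{j+1}/n_j$ equals $q$ for even $j$ and $qe^\varepsilon$ for odd $j$. We will show that $n<6n_k$. Since $q\le200q_0$ and $q_0\ge1$, this implies $q_0\ge Q^*/1200$. Suppose instead that $n\ge6n_k$.

**Levels and labels.** Give the tokens independent levels $L_y\in\{0,\dots,k\}$, with $\Pr[L_y=j]$ proportional to $n_j$. Since $\sum_jn_j\le2n_k$, some token has level 0 except with probability $e^{-3}<0.05$. Define
$$E=\{y:L_y<k,\ L_y\text{ even}\},\qquad O=\{y:L_y<k,\ L_y\text{ odd}\}.$$
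The *first label* of $y$ is $\lfloor L_y/2\rfloor$, and its *second label* is $\lceil L_y/2\rceil$. Given all labels of one kind, the levels remain independent. Also,
$$\Pr[y\in E\mid\text{first labels}]\le\frac1q,\qquad\Pr[y\in O\mid\text{second labels}]\le\frac{e^{-\varepsilon}}{q}.\tag{9}$$
Indeed, an even level $j<k$ shares its first label with level $j+1$, and an odd level $j<k$ shares its second label with level $j+1$.

**The instance.** Let $\mathcal X=[A]^m$ with Hamming distance $d_H$, where neighbors differ in one coordinate. The integers $m>k\alpha$ and $A$ are chosen below. Draw $x\in\mathcal X$ and $i\in[m]$ uniformly. Obtain $x'$ by resampling coordinate $i$ of $x$ uniformly. Define
$$u(z,y)=\max\{0,\ (k-L_y)\alpha-d_H(z,x)\},$$
which has sensitivity 1. Define $I(z,S)$ as follows, breaking ties by a fixed order on tokens.

- If $d_H(z,x)\ge k\alpha$, return the first token of $S$.
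- Otherwise, if $z_i=x_i$, return a token of $S$ with the least first label.
- Otherwise, return a token of $S$ with the least second label.

In the first case all utilities are zero. In the other two, the returned level exceeds the least level in $S$ by at most one. So $I$ is an $\alpha$-index.

**Claim.** Over the instance and the coins of the mechanism,
$$\Pr[\mathcal M(x)\in E]\le0.03,\qquad\Pr[\mathcal M(x')\in O]\le0.03\,e^{-\varepsilon}.$$

To prove this, cut off every run after $\nu=\lceil100q_0e^\varepsilon\rceil$ online calls. By Markov's inequality, this changes each probability by at most $0.01e^{-\varepsilon}$. We compare each of the two runs with an *ideal run* that uses the same coins and the same cutoff.

In both ideal runs, offline calls are answered as if $d_H(z,x)\ge k\alpha$. These calls are then independent of $x$. An answer can be wrong only if $z$ agrees with $x$ in some coordinate. The probability that this ever happens is at most $Fm/A$.

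In the ideal run on $x$, online index calls with $d_H(z,x)<k\alpha$ always use first labels. This run is independent of $i$. An answer can be wrong only if $i$ is among the fewer than $k\alpha$ coordinates where $z$ differs from $x$. The probability that this ever happens is at most $\nu k\alpha/m$.

In the ideal run on $x'$, every online call is answered as if $z_i\ne x_i$, both in computing $d_H$ and in choosing the labels. This run is independent of $x_i$. It receives a wrong online answer with probability at most $\nu/A$.

Choose $m$, and then $A$, so large that each real run differs from its ideal run with probability at most $0.01e^{-\varepsilon}/\nu$. Each ideal run then makes at most $q_0+1$ expected online calls.

Now condition on $x,x',i$, the coins, and all labels of the one kind that the ideal run uses. Its index answers are then determined. Treat writing the output as an evaluation of that token, and let every evaluation reveal the token's level. This is the only further information that the run receives.

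By (9), each newly evaluated token in the ideal run on $x$ lies in $E$ with conditional probability at most $1/q$. That run therefore outputs a token of $E$ with probability at most $(q_0+1)/q=0.01$. Likewise, the ideal run on $x'$ outputs a token of $O$ with probability at most $0.01e^{-\varepsilon}$. Adding the cutoff and comparison errors proves the claim.

**The contradiction.** Apply $(\varepsilon,1/10)$-DP to the set $O$ in each fixed instance, and then average. The claim gives $\Pr[\mathcal M(x)\in O]\le0.13$. Hence $\Pr[\mathcal M(x)\in E\cup O]\le0.16$.

Whenever a token of level 0 exists, an output on $x$ has error below $k\alpha$ exactly when it lies in $E\cup O$. Accuracy therefore requires $\Pr[\mathcal M(x)\in E\cup O]\ge2/3-0.05$, a contradiction. ∎

The proof gives the mechanism all labels of one kind for free. It therefore also covers an index that returns an approximate ranking of the entire set, such as an approximate top-$\sqrt n$ list, provided that exact utilities still cost one call each.

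## C PROOF OF COROLLARY 1

For $a\ge1/(c-1)$, define $u(x,y)=-a\ln(d(x,y)+a)$. This has sensitivity 1. The token $y$ returned by the structure on $S$ satisfies $d(x,y)+a\le c\,(d(x,S)+a)$. So the structures form an $\alpha$-index with $\alpha=a\ln c$.

Apply Theorem 1(a) with $k=2$. Choose $a=O_{c,\gamma}(\log n/\varepsilon)$ large enough that the additive error term is at most $\gamma\alpha$. With probability at least $1-\gamma$,
$$d(x,Y)+a\le c^{1+2\gamma}\,(d(x,\mathcal V)+a),$$
which gives the stated accuracy.

Build the structures independently, and cache their answers during a query. Whether a structure is called for the first time does not depend on its own coins. We may therefore charge $\tau|G|^\rho$ to a call on a block $G$.

Since $\varepsilon\le1$, StairMix uses Lemma 1. Group its index calls by the probe, the node being searched and the length of the dyadic interval. The blocks in one group are disjoint. Let $Z$ be the number of index calls and $\Gamma$ the number of groups. Then $\mathbb EZ=\tilde O(\sqrt n)$. Also $\mathbb E\Gamma=\tilde O(1)$, since a round has $O(hNH)$ groups and the expected number of rounds is $O(TN)$. Two applications of Hölder's inequality give
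$$\mathbb E\sum_G|G|^\rho\le\mathbb E\big[Z^{1-\rho}(n\Gamma)^\rho\big]\le(\mathbb EZ)^{1-\rho}(n\,\mathbb E\Gamma)^\rho=\tilde O\big(n^{(1+\rho)/2}\big).$$
Distance evaluations and bookkeeping take $\tilde O(\tau\sqrt n)$ further expected time. ∎
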